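# Hospitals/Residents with Sizes: Whether a Catalog of Hospitals Guarantees a Coalition-Stable Assignment Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Plaxton recently showed that an instance of *Hospitals/Residents with Sizes* need not admit a coalition-stable assignment, and that finding one is NP-hard. We ask which hospitals guarantee existence. A *catalog* is a finite set of hospital types, each given by a capacity and a ranked list of resident sizes. It is *safe* if a coalition-stable assignment exists whenever every hospital has the capacity and a sublist of one of these types, whatever the residents prefer. We prove that safety is undecidable. We also prove that every total NP search problem is equivalent, under polynomial-time Turing reductions, to finding a coalition-stable assignment for some safe catalog. Both results hold for unitwise-coalition stability as well. Our constructions use an unbounded number of distinct sizes. When all sizes belong to $\{1,2\}$, the case of inseparable couples, we show that a catalog is safe exactly when it avoids one explicit pattern, and that a variant of deferred acceptance then finds a stable assignment.

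## 1 Introduction

In the Hospitals/Residents problem, residents and hospitals rank one another strictly, and each hospital has a capacity. Gale and Shapley [5] showed that a stable assignment always exists. McDermid and Manlove [15] introduced *Hospitals/Residents with Sizes* (HRS), in which each resident occupies a given number of positions. Sizes 1 and 2 model singles and inseparable couples.

There are several ways to define stability for HRS. Under *pair stability*, a resident may displace any set of less preferred residents. A stable assignment may then fail to exist, and deciding whether one does is NP-hard [15]. Under *pair-size stability*, the displaced set may not be larger than the resident, and existence is restored [1, 4, 18]. Rodríguez and Manlove [18] proposed *coalition stability*, which keeps the size condition but lets residents act jointly. Hu and Plaxton [12] found an instance with four residents and three hospitals that has no coalition-stable assignment, and built an NP-hardness proof on it. They also introduced a more demanding notion, *unitwise-coalition stability*.

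The usual response to such a counterexample is to look for the condition on preferences that restores existence. Substitutability is the classical sufficient condition [10, 13]. Hatfield and Kojima [9] identified a condition that is necessary when the other hospitals may have arbitrary unit-demand preferences. Maximal domains are also known for couples [14] and for pairwise stability with contracts [7], and master lists suffice for HRS [1, 18]. In the present paper we ask for an exact condition for coalition stability.

A *hospital type* $(c;s_1,\dots,s_k)$ consists of a capacity and a sequence of sizes. A hospital *conforms* to the type if its capacity is $c$ and the sizes of the residents on its list, in order of preference, form a subsequence of $s_1,\dots,s_k$. A *catalog* $\Gamma$ is a finite set of types. A *$\Gamma$-instance* is an HRS instance in which each hospital conforms to some type in $\Gamma$. The number of agents and the preferences of the residents are unrestricted. We call $\Gamma$ *safe* if every $\Gamma$-instance has a coalition-stable assignment. For example, the instance of [12] shows that $\{(1;1,1),\,(2;1,1,2,1)\}$ is not safe.

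Our main result is that no algorithmically testable condition characterizes safety.

**Theorem 1.** *It is undecidable, and in fact $\Pi^0_1$-complete, whether a given catalog is safe. Hence no computable function of an unsafe catalog $\Gamma$ bounds the size of the smallest $\Gamma$-instance without a coalition-stable assignment. The same holds for unitwise-coalition stability.*

One might hope that every safe catalog is at least explained by some form of deferred acceptance. Recall that TFNP is the class of NP search problems in which every instance has a solution [16].

**Theorem 2.** *For every problem $P$ in TFNP there is a safe catalog $\Gamma$ such that finding a coalition-stable assignment for a $\Gamma$-instance is equivalent to $P$ under polynomial-time Turing reductions. The same holds for unitwise-coalition stability.*

Thus there are safe catalogs whose search problems are, under these reductions, PPAD-complete, PLS-complete, or equivalent to integer factoring. PPAD-completeness is known for some other stable matching problems with guaranteed existence; see Csáji [3].

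The catalogs in these theorems use many different sizes. For inseparable couples we obtain a complete answer. Call a hospital or type with capacity $c$ and sizes in $\{1,2\}$ *obstructed* if its list contains

- a couple $S$,
- a single below $S$, and
- a set of residents above $S$ that has total size exactly $c$ and includes at least two singles.

The smallest example is the type $(2;1,1,2,1)$ of [12].

**Theorem 3.** *A catalog with sizes in $\{1,2\}$ is safe if and only if none of its types is obstructed. Given an instance with sizes in $\{1,2\}$ and no obstructed hospital, a unitwise-coalition-stable assignment can be found in polynomial time.*

Section 5 also shows that the analogous question for pair stability is decidable for arbitrary sizes.

We now describe the main difficulty behind Theorems 1 and 2. An NP-hardness proof only has to analyze the instances that it constructs. We have to analyze every $\Gamma$-instance, including those in which gadgets are incomplete, share residents, or are connected in unintended ways. We arrange that such departures never create an obstacle to stability. Hospitals simulate the nodes of a network with one-bit edges. Bundles of these edges simulate edges that carry larger alphabets, and an independent transversal deals with bundles that have been split. The resulting networks are solvable except where they form rectangular grids, and there they encode a computation.

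Several ingredients come from earlier work. Our inverter is the unstable gadget of [12] with one hospital removed and the sizes rescaled. Viewing stable matchings as fixed points of Boolean networks is due to Subramanian [19]. Encoding machines by tilings is classical (see [20]). Undecidability for locally checkable constraints goes back to Naor and Stockmeyer [17], and pointer chains that lead to structural errors are a standard device in that area (see [2]). Bundling uses a theorem of Haxell [11] in the algorithmic form of Graf and Haxell [6].

## 2 Preliminaries

An HRS instance consists of residents with positive integer sizes and hospitals with positive integer capacities. Each agent has a strict preference list, and acceptability is mutual. A set of residents *fits* in a hospital if its total size is at most the capacity. An assignment gives each resident at most one hospital on its list, so that the residents given to each hospital fit.

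Fix an assignment. A resident $r$ *applies to* a hospital $h$ on its list if $r$ is not assigned to a hospital that it prefers to $h$. A hospital *accepts* the applicants assigned to it and *rejects* the others. Thus $r$ applies to $h$ exactly when every earlier hospital on its list rejects it.

Let $M$ be the set accepted by $h$. An *exchange* at $h$ is a pair $(R,R')$, where $R$ is a nonempty set of rejected applicants, $R'\subseteq M$, and $(M\setminus R')\cup R$ fits.

- The exchange is *blocking* if $\operatorname{size}(R')\le\operatorname{size}(R)$ and $h$ prefers every member of $R$ to every member of $R'$.
- It is *unitwise blocking* if $\operatorname{size}(R'\cap P)\le\operatorname{size}(R\cap P)$ for every prefix $P$ of the list of $h$.

An assignment is *coalition-stable* (resp., *unitwise-coalition-stable*) if it has no blocking (resp., unitwise blocking) exchange. These are restatements of the definitions in [12, 18]. Every blocking exchange is unitwise blocking. Every unitwise blocking exchange satisfies

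$$\operatorname{size}(R')\le\operatorname{size}(R),\quad\text{and the most preferred member of }R\cup R'\text{ lies in }R.\tag{1}$$

A hospital is *greedy* if it scans its applicants in order of preference and accepts each one that still fits.

**Lemma 2.1.** *There is no unitwise blocking exchange at a greedy hospital.*

*Proof.* Suppose that $(R,R')$ is one, and let $r$ be the most preferred member of $R$. By (1), $R'$ contains nobody above $r$. Hence $r$ fits together with the accepted residents above it, a contradiction. ∎

A *rule* for a hospital maps each set of applicants to a subset to be rejected. It is *monotone* if adding applicants never removes a resident from that subset. The next lemma is the usual deferred acceptance argument.

**Lemma 2.2.** *Given monotone polynomial-time rules, we can place the residents in polynomial time so that each hospital rejects exactly the applicants prescribed by its rule.*

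*Proof.* Start each resident at its first choice. Apply the rule of each hospital to all residents who have reached it so far, move each newly rejected resident to its next choice, and repeat. By monotonicity no rejection is ever revoked. ∎

We consider search problems whose instances need not have solutions, and call a problem *total* if they all do. We write $P\preceq P'$ if, in polynomial time, we can map an instance of $P$ to a list of instances of $P'$, and map any solutions of all of these back to a solution of the original instance. This relation is transitive. If $P\preceq P'$ and $P'$ is total, then so is $P$.

Our reductions pass through networks. A *system* has finitely many *sorts* and finitely many *node types*. Each node type has a set of *ports*. A port is a pair $(i,+)$ or $(i,-)$, where $i$ is a sort, and a node type has at most one port of each sort. A *network* is a finite set of typed nodes together with a set of edges. Each edge joins a port $(i,+)$ of one node to a port $(i,-)$ of another, and each port lies in at most one edge. A port that lies in no edge is *dangling*. We use two kinds of systems.

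- In a *constraint system*, each node type has its own finite nonempty set of states, and each sort has a set of allowed ordered pairs of states. A solution gives each node a state so that every edge carries an allowed pair.
- In a *cover system*, each node type has a nonempty *menu* of sets of ports. A solution gives each node a set from its menu so that at least one of the two ports of every edge is chosen.

We identify a system with the problem of solving its networks.

## 3 Building Blocks

### 3.1 Inverter Gadget

For an integer $u\ge2$, the *inverter with unit $u$* has the following agents. The dots stand for hospitals outside the gadget.

| resident | size | preferences |
|---|---|---|
| $s_1$ | $u+1$ | $\sigma_1,\sigma_2$ |
| $s_2$ | $u+1$ | $\dots,\sigma_2,\sigma_1$ |
| $s_3$ | $2u+2$ | $\sigma_2$ |
| $s_4$ | $u+3$ | $\sigma_2,\dots$ |

| hospital | capacity | preferences |
|---|---|---|
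| $\sigma_1$ | $u+1$ | $s_2,s_1$ |
| $\sigma_2$ | $2u+4$ | $s_1,s_2,s_3,s_4$ |

**Lemma 3.1.** *In any coalition-stable assignment, $\sigma_2$ accepts $s_4$ if and only if $s_2$ applies to $\sigma_2$.*

*Proof.* Suppose that $s_2$ does not apply to $\sigma_2$. Then it does not apply to $\sigma_1$, so $\sigma_1$ accepts $s_1$. The applicants of $\sigma_2$ are $s_3$ and $s_4$, who do not fit together. Resident $s_3$ would block if it were rejected. Hence $s_4$ is rejected.

Suppose that $s_2$ applies to $\sigma_2$. If $\sigma_2$ accepts $s_3$, it rejects $s_2$. Then $\sigma_1$ accepts $s_2$ and rejects $s_1$, and $(\{s_1,s_2\},\{s_3\})$ is blocking. So $s_3$ is rejected. Moreover, $\sigma_2$ does not accept both $s_1$ and $s_2$, since $s_1$ would then block with the empty hospital $\sigma_1$. There is therefore room for $s_4$, who must be accepted. ∎

### 3.2 Node Gadget

Throughout this section, fix a cover system with sorts $1,\dots,D$. Define

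$$B=4^{D+2},\qquad L=5D+11,\qquad w_0=11B,\qquad w_i=4^i\ \ (1\le i\le D),\qquad u_i=Lw_i\ \ (0\le i\le D).$$

The *weight* of a resident of size $s$ is $\lfloor s/L\rfloor$. Note that

$$3(w_1+\dots+w_{i-1})<w_i\qquad(1\le i\le D).\tag{2}$$

Fix a node type and a set $K$ in its menu. For each sort $i$ in which the node type has a port, let $n_i=2$ if that port lies in $K$, and $n_i=1$ otherwise. Let $c(K)=\sum_i n_iw_i$. Distinct sets $K$ have distinct values $c(K)$.

The hospital type for this node type has the following *slots*, from most to least preferred.

1. The *key*, of size $u_0+3$.
2. A *selector* $e_K$ of size $L(8B+c(K))$ for each $K$ in the menu, in increasing order of size.
3. A *cell* for each port, in decreasing order of sort. A cell consists of an *input*, an *output* and a *filler*, in this order. Their sizes are $u_i+3,\ u_i+2,\ u_i$ for a port $(i,+)$, and $u_i+2,\ u_i+1,\ u_i$ for a port $(i,-)$.
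4. Four *dumps*, of sizes $2BL,\ 2BL+1,\ 2BL+2,\ 2BL+3$, in this order.
5. The *sentinel*, of size $u_0+1$.

The key, the selectors and the sentinel are the *heavy* slots. The capacity is $LW+L-1$, where $W$ is the total weight of the heavy and dump slots minus $10B$. A *node hospital* is a hospital that conforms to this type. Its residents occupy distinct slots, and we refer to a resident by its slot. Some slots may be unoccupied.

The remainders modulo $L$ of the slot sizes sum to at most $5D+10<L$. Hence, among sets of residents on this list, a set of larger weight has larger size. Call a slot *vacant* in a set $M$ if no member of $M$ occupies it. Then $M$ fits if and only if

$$\text{weight of the cell residents in }M\ \le\ \text{weight of the vacant heavy and dump slots}-10B.\tag{3}$$

Each $c(K)$ is less than $B/4$, and so is the total weight of all cells.

The hospital is meant to choose $K$ by rejecting $e_K$ and one dump, which leaves weight $c(K)$ for the cells. The dumps matter when a selector is missing. The hospital then has no choice of $K$, but it can make room for all of its cell applicants by rejecting a second dump.

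**Lemma 3.2.** *Suppose that there is no blocking exchange at a node hospital $h$.*

*(a) If the key slot has no applicant, then $h$ rejects nobody.*

*(b) Suppose that every slot other than the inputs has an applicant, and that the sentinel is accepted. Then $h$ rejects exactly one selector $e_K$. For each port outside $K$, the output is rejected if and only if the input slot has an applicant.*

*Proof.* In case (a), all applicants fit by (3).

For (b), let $J$ be the set of rejected applicants. All applicants other than the sentinel fit together, and the sentinel is last on the list. Since $J$ cannot displace the sentinel, $\operatorname{size}(J)<u_0+1$. So $J$ does not contain the key, two selectors, or a selector and two dumps. By (3), $J$ contains a selector and a dump. It therefore contains exactly one selector $e_K$ and exactly one dump, and the cells have room for weight $c(K)$.

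We show by induction along the list that the cell of sort $i$ holds exactly its first $n_i$ applicants. Assume this for the earlier cells. By (2), the cell holds at most $n_i$ residents. It has at least two applicants. If it held fewer than $n_i$, a rejected applicant in it could displace all accepted residents of the later cells, again by (2). Finally, a rejected applicant cannot lie above an accepted one in the same cell, since it has the same weight and a larger size. This completes the induction. The case $n_i=1$ gives the claim. ∎

A node hospital *follows $K$* if it scans its cell applicants in order and accepts each one that keeps the accepted cell weight at most $c(K)$.

**Lemma 3.3.** *Suppose that a node hospital follows $K$. If every cell of sort $j>i$ receives exactly $n_j$ residents, then the cell of sort $i$ receives its first $n_i$ applicants, or all of them if there are fewer. Otherwise it receives all of its applicants.*

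*Proof.* In the first case the remaining budget is at least $n_iw_i$ and, by (2), less than $(n_i+1)w_i$. In the second case, consider the first cell that does not receive exactly $n_j$ residents. By the first case it receives fewer. The budget left after it is at least $w_j$, which by (2) suffices for all later cells. ∎

**Lemma 3.4.** *Suppose that the set $M$ accepted by a node hospital $h$ fits and satisfies the following conditions.*

*(i) Exactly one heavy slot is vacant, and it is a selector slot $e_K$.*

*(ii) The rejected applicants have total weight less than $11B$.*

*(iii) No rejected dump fits together with $M$.*

*(iv) If a cell resident is rejected, then $h$ follows $K$ and exactly one dump slot is vacant.*

*Then there is no unitwise blocking exchange at $h$.*

*Proof.* Suppose that $(R,R')$ is such an exchange, and let $M'=(M\setminus R')\cup R$. By (1) and (ii), $R'$ contains neither the key nor the sentinel.

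Suppose that $R'$ contains a selector $e$. In the prefix ending at $e$, the set $R$ contains at most one resident, and that resident is a smaller selector. This violates the prefix condition. So $R'$ contains no heavy resident. Then neither does $R$, since otherwise $M'$ would have no vacant heavy slot and would violate (3).

Thus $R$ and $R'$ consist of cell residents and dumps. Each dump outweighs all cells together. By (1), $R'$ therefore contains at most as many dumps as $R$.

Case 1: $R$ contains a cell resident. By (iv), $M'$ has at most one vacant dump slot, so its cell weight is at most $c(K)$. The most preferred member $r$ of $R$ is a cell resident, and $R'$ contains nobody above $r$. So $r$ was within the budget when it was scanned, a contradiction.

Case 2: $R$ consists of dumps. By (1), so does $R'$. By (iii) and (3), $|R'|\ge|R|$, and hence $|R'|=|R|$. All dumps have equal weight, so every prefix contains at least as many members of $R$ as of $R'$. Since the sizes of the dumps increase down the list, $\operatorname{size}(R)<\operatorname{size}(R')$. This contradicts (1). ∎

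## 4 Undecidability

A *tile system* consists of a finite set of colors, a boundary color $\circ$, a nonempty set $\Sigma$ of input colors, and a set of tiles. A tile is a quadruple (west, south, east, north) of colors. We require that for each input color some tile has that south color and west color $\circ$.

An instance is a nonempty word $w$ over $\Sigma$ and a positive integer $n$ in unary. A solution is an array of tiles of width $|w|$ and height $n$ in which adjacent tiles agree on their common side, the south boundary spells $w$, and the west boundary is entirely $\circ$. We identify a tile system with this search problem.

Sections 4.1–4.3 turn a tile system into an equivalent catalog in three steps. Section 4.4 derives Theorems 1 and 2.

### 4.1 Grids

**Lemma 4.1.** *From a tile system $\mathcal T$ we can compute a constraint system $\mathcal S$ with $\mathcal T\preceq\mathcal S\preceq\mathcal T$.*

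*Proof.* A node type specifies four Boolean flags (left, right, bottom, top), a parity $\pi\in\{0,1\}$, and an input color. It has an east port unless it is right, a west port unless it is left, a north port unless it is top, and a south port unless it is bottom. East and north ports have sign $+$, and the others have sign $-$.

The sort of an east or west port is (horizontal, bottom flag, top flag, $\pi'$). The sort of a north or south port is (vertical, left flag, right flag, $\pi'$). Here $\pi'=\pi$ for sign $+$ and $\pi'=1-\pi$ for sign $-$. Thus the ports of a node have distinct sorts, horizontal edges preserve the bottom and top flags, and vertical edges preserve the left and right flags. The *spine* consists of all horizontal edges and the vertical edges between left nodes.

A state consists of five *marks* $m,m_E,m_N,m_{EN},m_{NE}\in\{1,2,3\}$ and one of the following *roles*:

- a tile, whose west color must be $\circ$ at a left node, and whose south color must be the node's input color at a bottom node;
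- a pointer to one of the node's ports;
- an alarm, permitted only if the node has east and north ports and $m_{EN}\ne m_{NE}$.

Every node type has at least one state. An edge from $v$ (sign $+$) to $v'$ imposes the following constraints.

- If it is horizontal, then $m_E(v)=m(v')$ and $m_{EN}(v)=m_N(v')$.
- If it is vertical, then $m_N(v)=m(v')$ and $m_{NE}(v)=m_E(v')$.
- If both roles are tiles, they agree on their common side.
- If one end points along the edge, then the edge is in the spine, and the other end is not a tile and does not point along the same edge.

We first show that $\mathcal T\preceq\mathcal S$. Map $(w,n)$ to the $|w|\times n$ grid with the correct flags, checkerboard parities, and input colors spelling $w$ along the bottom. In a solution, $m_{EN}(v)$ and $m_{NE}(v)$ both equal the mark $m$ of the northeast neighbor of $v$, so there is no alarm. No port is dangling, so a pointer would start an infinite non-backtracking walk in the spine. This is impossible because the spine is a finite tree. Hence all roles are tiles, and they solve $(w,n)$.

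We now show that $\mathcal S\preceq\mathcal T$. Take any network, and attach a new dummy vertex to each dangling east or north port. Let $E(v)$ and $N(v)$ denote the vertices at the far ends of these ports. Both maps are injective. If $E(v)$ and $N(v)$ are both nodes, then $N(E(v))$ and $E(N(v))$ are defined, because the edges preserve the relevant flags. Join these two vertices in an auxiliary graph whenever they differ. That graph has maximum degree at most 2, so it has a proper coloring $m$ with three colors.

Put $m_E(v)=m(E(v))$ and $m_N(v)=m(N(v))$ where the ports exist, and choose these marks arbitrarily elsewhere. Then choose $m_{EN}$ and $m_{NE}$ as the edges require. Call $v$ *flawed* if it has a dangling port, or if $N(E(v))$ and $E(N(v))$ are defined and differ. A flawed node can point to its dangling port or raise an alarm. We assign roles separately in each connected component of the spine.

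Case 1: The component has a flawed node. That node points to a dangling port or raises an alarm. The other nodes point toward it along a spanning tree.

Case 2: The component has no flawed node but contains a cycle. The nodes of the cycle point consistently around it. The other nodes point toward the cycle along shortest paths.

Case 3: The component is a tree with no flawed node. Its horizontal edges form rows, each running from a left node to a right node. The first nodes of the rows form a vertical path from a bottom node to a top node. Let $v_{x,y}$ be node $x$ of row $y$, and suppose that $N(v_{x,y})=v_{x,y+1}$, as holds for $x=1$. These two nodes have the same right flag. If they are not right nodes, then $N(v_{x+1,y})=v_{x+1,y+1}$, since $v_{x,y}$ is not flawed. By induction, the component is a rectangular grid with the correct flags, and no edge of the network leaves it. We take its roles from a solution of the corresponding instance of $\mathcal T$.

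These roles and marks satisfy all edge constraints. ∎

### 4.2 Bundles

We use the following result [6, Corollary 5]. For each fixed $\Delta$, there is a polynomial-time algorithm that, given a graph of maximum degree at most $\Delta$ and a partition of its vertices into classes of size at least $2\Delta+1$, finds an independent set with one vertex in each class.

**Lemma 4.2.** *From a constraint system $\mathcal S$ we can compute a cover system $\mathcal C$ with $\mathcal S\preceq\mathcal C\preceq\mathcal S$.*

*Proof.* Number all states of $\mathcal S$ from 1 to $q$. Choose a prime $p>64q$, and let $X=\mathbb Z_p^2$. For each state $s$, let $F_s$ be the graph on $X$ that joins $x$ to $x\pm(s,0)$ and $x\pm(0,s)$. These graphs are 4-regular and pairwise edge-disjoint. Each row and each column of $X$ induces a cycle in each of them.

We claim that if $X$ is partitioned into classes of size at most $p^2/2$, then at least $p$ edges of $F_s$ join different classes. This is clear if no row lies within one class. Otherwise some class contains a row, and so it meets every column. At most $p/2$ columns lie within that class, and each other column contains at least two edges between different classes. This proves the claim.

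To define $\mathcal C$, replace each port of sort $i$ by a *bundle* of ports with the same sign and with sorts $(i,x)$ for $x\in X$. We call $x$ the *position* of the port. The menu of a node type contains every set of ports obtained as follows.

1. Choose a state $t$ of the node type.
2. In each $+$ bundle, take all positions except the two ends of one edge of $F_t$.
3. In each $-$ bundle, of sort $i$, take any set of positions that contains no edge of $F_s$ for any $s$ such that $(s,t)$ is disallowed for sort $i$.

For $\mathcal S\preceq\mathcal C$, replace each edge of a given network by $p^2$ parallel edges. Given a solution, assign to each node a state that generates its chosen set. Consider an original edge with states $s$ and $t$ at its $+$ and $-$ ends. The $+$ end omits an edge of $F_s$, so the $-$ end takes both of its positions. Hence $(s,t)$ is allowed.

For $\mathcal C\preceq\mathcal S$, take any network of $\mathcal C$. Call a $+$ bundle and a $-$ bundle *partners* if more than $p^2/2$ edges join them. Each bundle has at most one partner, so joining partners gives a network of $\mathcal S$. Suppose that we are given a solution of it.

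Consider a $+$ bundle at a node with state $s$. An edge of $F_s$ *sends a token* from each of its two positions along the network edge at that position, if there is one. Call the edge an *option* unless both tokens arrive at the same bundle and that bundle is not the partner.

There are at least $p$ options. If the bundle has a partner, every edge of $F_s$ with a position leading to the partner is an option. If it has none, apply the claim to the partition of positions by destination bundle, with dangling positions as singletons.

Two options of different bundles *conflict* if they send tokens to the same bundle at positions that are adjacent in $F_1\cup\dots\cup F_q$. An option sends at most two tokens. Each position has $4q$ neighbors, and at most four options send a token to a given position of a given bundle. So an option conflicts with at most $32q$ others. Since $p\ge64q+1$, the cited algorithm finds one option per $+$ bundle, with no conflicts.

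Let each $+$ bundle take all positions outside its option, and let each $-$ bundle take the positions at which tokens arrive. Then every edge is covered. Suppose that the positions taken by a $-$ bundle contain an edge of $F_s$. As there are no conflicts, the two tokens come from a single option. The sending bundle is therefore the partner, and its node has state $s$. So $s$ forms an allowed pair with the state of the receiving node. Hence every chosen set belongs to the menu. ∎

### 4.3 Transformation

Fix a cover system $\mathcal C$. Let $\Gamma$ consist of the hospital types of Section 3.2, one for each node type, together with the types of $\sigma_1$ and $\sigma_2$ for each of the units $u_0,\dots,u_D$. Let $\mathrm C(\Gamma)$ (resp., $\mathrm U(\Gamma)$) be the problem of finding a coalition-stable (resp., unitwise-coalition-stable) assignment for a $\Gamma$-instance. Clearly $\mathrm C(\Gamma)\preceq\mathrm U(\Gamma)$.

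#### From Assignments to Covers

**Lemma 4.3.** $\mathcal C\preceq\mathrm C(\Gamma)$.

*Proof.* Given a network, create a node hospital for each node, and add the following agents.

- For each node hospital $h$, add an inverter with unit $u_0$. Its resident $s_2$ is the sentinel of $h$ and lists $h,\sigma_2,\sigma_1$. Its resident $s_4$ is the key of $h$ and lists $\sigma_2,h$.
- For each edge of sort $i$ from a $+$ port of $g$ to a $-$ port of $h$, add an inverter with unit $u_i$ and a resident $y$ of size $u_i+2$. Resident $s_4$ is the input of the cell at $g$ and lists $\sigma_2,g$. Resident $y$ is the output at $g$ and the input at $h$, and lists $g,h$. Resident $s_2$ is the output at $h$ and lists $h,\sigma_2,\sigma_1$.

Leave the inputs of dangling ports unoccupied. Fill every other remaining slot with a resident who lists only that hospital.

Consider a coalition-stable assignment. If a node hospital $h$ rejects its sentinel, then by Lemma 3.1 its key does not apply to it. This contradicts Lemma 3.2(a). So $h$ accepts its sentinel, and by Lemma 3.1 its key applies. Lemma 3.2(b) now yields a menu set $K(h)$.

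Suppose that neither port of the edge from $g$ to $h$ is chosen. By Lemma 3.2(b),

$$s_2\text{ applies to }\sigma_2\iff y\text{ applies to }h\iff s_4\text{ applies to }g\iff\sigma_2\text{ rejects }s_4.$$

This contradicts Lemma 3.1. Hence the sets $K(h)$ solve the network. ∎

#### From Covers to Assignments

**Lemma 4.4.** $\mathrm U(\Gamma)\preceq\mathcal C$.

*Proof.* Take any $\Gamma$-instance, and fix a type for each hospital. We form a network whose nodes are the node hospitals. Size $u_i+2$ occurs only in outputs of $+$ cells and inputs of $-$ cells of sort $i$. Join port $(i,+)$ of $g$ to port $(i,-)$ of $h$ if a resident of this size lists $g$ immediately before $h$. Each slot has at most one occupant, so each port lies in at most one edge. Suppose that we are given a solution $K(\cdot)$ of this network.

We place the residents in groups according to size. For each group we apply Lemma 2.2, using rules that depend on the outcomes for earlier groups. All hospitals of the inverter types will be greedy. On their lists, sizes $u_i+1$, $2u_i+2$ and $u_i+3$ appear in this order, and we place these three groups in the same order. Within each group the greedy rule is monotone.

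*Step 1: sizes $u_0+1$, $2u_0+2$ and $u_0+3$.* Node hospitals accept their keys and sentinels whenever these apply.

*Step 2: selectors.* A node hospital $h$ rejects $e_{K(h)}$ if all of its heavy slots have applicants, and it rejects no other selector. This rule is monotone. Call $h$ *armed* if it rejects $e_{K(h)}$. Every node hospital now has a vacant heavy slot.

*Step 3: locking dumps.* No resident is placed in this step. Call a dump slot *secure* if its occupant lists this hospital first. An occupied slot that is not secure has a *predecessor*, namely the dump slot that its occupant holds at the preceding hospital on its list.

For each hospital that has four occupied dump slots, at least two of them not secure, choose two that are not secure. Form a multigraph on the node hospitals, with loops allowed, by joining the hospitals of the two predecessors. A slot is the predecessor of at most one slot, so all degrees are at most 4. Using Euler tours, after pairing up the vertices of odd degree, orient the edges so that all in-degrees are at most 2. For each edge, *lock* the predecessor slot at its head.

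Each hospital has at most two locked slots, and we will never reject a resident in a locked slot. Consequently, any hospital with at least two dump slots that are not secure will have at most three dump applicants.

Call a node hospital *active* if it is armed and at least three of its dump slots are secure. Call it *passive* otherwise.

*Step 4: sorts $i=D,D-1,\dots,1$.* Each active hospital $h$ will follow $K(h)$. Passive hospitals accept all cell applicants.

When we reach sort $i$, Lemma 3.3 gives each cell of this sort a known quota, and the cell is to accept its first applicants up to that quota. The quota is $n_i$ or 3 at an active hospital, and 3 at a passive one. In particular, inputs are never rejected, and the output at a port in $K(h)$ is never rejected.

We place the groups in the order

$$u_i+1,\qquad 2u_i+2,\qquad u_i+3,\qquad u_i+2,\qquad u_i.$$

Only one decision depends on a later group. A $-$ cell with quota 1, say at $h$, must reject its output (size $u_i+1$) exactly when its input (size $u_i+2$) applies. We claim that the occupant $r$ of that input slot, if there is one, will apply exactly when it lists $h$ first.

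Indeed, suppose that $r$ lists $g$ immediately before $h$. If $r$ is an input at $g$, then $g$ does not reject it. Otherwise $r$ is the output of a $+$ cell at $g$, and the network has an edge between the two ports. The port at $h$ is not in $K(h)$, since its quota is 1. So the port at $g$ is in $K(g)$, and again $g$ does not reject $r$. This proves the claim, and so the decision can be made in advance.

Thus every decision of a node hospital in this step is known before the relevant group is placed, and Lemma 2.2 applies.

*Step 5: dumps.* For each node hospital $h$, let $k(h)$ be the least number of vacant dump slots for which (3) holds, given the residents accepted so far. Since a heavy slot is vacant, $k(h)\le2$. The hospital orders its dump slots with the locked ones first, and accepts the first $4-k(h)$ applicants in this order. This rule is monotone and never rejects a resident in a locked slot. The accepted set fits by (3).

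It remains to check stability. Lemma 2.1 covers the inverter types. Let $h$ be a node hospital.

Suppose that the key slot, the sentinel slot, or two selector slots are vacant. Then $h$ is not armed and $k(h)=0$, so $h$ rejects nobody.

Otherwise condition (i) of Lemma 3.4 holds, and $k(h)\ge1$. If $h$ rejects a dump, then exactly $k(h)$ dump slots are vacant, and condition (iii) follows from the minimality of $k(h)$. For conditions (ii) and (iv) we consider three cases.

Case 1: $h$ is active. The vacant selector slot is $e_{K(h)}$, and the accepted cell weight is at most $c(K(h))$. So $k(h)=1$. At least three dumps apply, so exactly one dump slot is vacant. The rejected weight is less than $(8B+B/4)+2B+B/4<11B$.

Case 2: $h$ is armed and passive. By Step 3, at most three dumps apply. So $h$ rejects one selector, at most one dump, and no cell resident. The rejected weight is again less than $11B$.

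Case 3: $h$ is not armed. It rejects at most two dumps and nobody else.

In each case Lemma 3.4 applies. Hence the assignment is unitwise-coalition-stable. For fixed $\Gamma$, all steps take polynomial time. ∎

### 4.4 Machines

Combining Lemmas 4.1–4.4, from any tile system $\mathcal T$ we can compute a catalog $\Gamma$ with

$$\mathcal T\preceq\mathrm C(\Gamma)\preceq\mathrm U(\Gamma)\preceq\mathcal T.\tag{4}$$

In particular, either all three problems are total or none is.

We recall the standard simulation of a machine by tiles. Let $\mathcal M$ be a nondeterministic Turing machine with a one-way infinite tape and start state $q_0$. Assume that it moves at every step, never moves off the left end, and halts when no transition applies. The input colors are new symbols $\hat a$ for $a\in\{0,1,\sqcup\}$, where $\sqcup$ is the blank. Let $\iota$, $\bullet$, $\overrightarrow q$ and $\overleftarrow q$ (for each machine state $q$) be further new colors. The tiles are as follows.

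- For $a\in\{0,1,\sqcup\}$: $(\circ,\hat a,\iota,(a,q_0))$ and $(\iota,\hat a,\iota,a)$.
- For each tape symbol $b$: $(\circ,b,\circ,b)$ and $(\bullet,b,\bullet,b)$.
- For each tape symbol $b$ and state $q$: $(\overrightarrow q,b,\bullet,(b,q))$ and $(\circ,b,\overleftarrow q,(b,q))$.
- For each transition from $(a,q')$ to $(a',q)$: $(\circ,(a,q'),\overrightarrow q,a')$ if it moves right, and $(\overleftarrow q,(a,q'),\bullet,a')$ if it moves left.

The first row of a tiling writes the initial configuration. As long as the head stays within the width of the array, each later row performs one step. A run of $n-1$ steps on the tape $w\sqcup\sqcup\cdots$ therefore yields a solution of $(w,n)$; if the head leaves the array, the remaining rows just copy the tape. Conversely, if $|w|\ge n$, a solution of $(w,n)$ yields a run of $n-1$ steps. Both translations take polynomial time.

*Proof of Theorem 1.* Given a deterministic machine, let $\mathcal M$ ignore the initial contents of its tape and simulate that machine on the empty input. The tile system of $\mathcal M$ is total if and only if the given machine does not halt. By (4), non-halting reduces to safety under either notion of stability.

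Unsafe catalogs can be enumerated by searching all instances and assignments, so safety is $\Pi^0_1$-complete. A computable bound on the smallest counterexample would make this search a decision procedure. ∎

*Proof of Theorem 2.* Let $\mathcal M$ take as input the longest prefix $x\in\{0,1\}^*$ of its tape, ignoring the rest. It guesses a candidate solution of $P$ for $x$ and checks it, within $t(|x|)$ steps for some polynomial $t$. It then runs forever if the check succeeds, and halts if it fails. Let $\mathcal T$ be the tile system of $\mathcal M$.

A solution for $x$ gives a run of any desired length, so $\mathcal T\preceq P$. Conversely, pad $x$ with blanks to a word $w$ of length $n=|x|+t(|x|)+2$. A solution of $(w,n)$ describes a run that passes the check, so $P\preceq\mathcal T$. Since $P$ is total, (4) completes the proof. ∎

## 5 Two Decidable Cases

### 5.1 Inseparable Couples

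*Proof of Theorem 3.* Consider an instance with sizes in $\{1,2\}$ and no obstructed hospital. Call a couple *high* at a hospital if some single lies below it on that hospital's list, and *low* otherwise. Each hospital scans its high couples, then its singles, then its low couples, each class in order of preference. It accepts each applicant who still fits.

Adding applicants cannot increase the room available to any of the three classes. So this rule is monotone, and Lemma 2.2 gives an assignment in polynomial time.

Suppose that $(R,R')$ is a unitwise blocking exchange at a hospital with capacity $c$ and accepted set $M$. Let $r$ be the most preferred member of $R$. If $r$ is a couple, then everyone scanned before $r$ lies above $r$ on the list, and we obtain a contradiction as in Lemma 2.1.

So $r$ is a single. Since $r$ was rejected, $M$ has size $c$ and consists of high couples and of singles above $r$. By (1), $R'$ is then a nonempty set of couples below $r$. Let $S$ be the least preferred couple in $M$. Every rejected couple lies below $S$. The prefix condition at $S$ therefore shows that $R$ contains two singles above $S$. Together with $M\setminus\{S\}$, they form a set of size $c$ above the high couple $S$. The hospital is thus obstructed, a contradiction.

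A hospital that conforms to an unobstructed type is unobstructed, so this also proves the "if" direction.

For the converse, suppose that a type is obstructed by a set $P$, a couple $S$ and a single $t$. Let $x$ and $y$ be the two lowest singles in $P$. Call a resident *private* if it lists only one hospital. We use two kinds of hospitals that conform to the type.

- The first has list $P\cup\{S,t\}$, with the members of $P\setminus\{x,y\}$ private.
- The second has list $P\cup\{t\}$, with the members of $P\setminus\{y\}$ private.

We claim that a coalition-stable assignment accepts all of these private residents. A rejected private couple could displace $S$ if $S$ is accepted. Otherwise it could enter after displacing at most $t$. A rejected private single could displace any other accepted single among $x,y,t$ that is not private. If there is none, it fits without displacing anyone. This proves the claim.

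The remaining residents of the two kinds of hospitals therefore face the types $(2;1,1,2,1)$ and $(1;1,1)$, respectively, and every blocking exchange for those types remains blocking here. Hu and Plaxton [12, Section 3.1] give an instance with hospitals of just these two types that has no coalition-stable assignment. Substituting our hospitals for theirs shows that the catalog is not safe. ∎

### 5.2 Pair Stability

An assignment is pair-stable if no rejected applicant fits together with the accepted residents above it. Equivalently, every hospital is greedy. Hospitals then have no choices to make, and a standard argument with balanced signed graphs [8] applies.

**Proposition 5.1.** *It is decidable whether all instances of a given catalog have pair-stable assignments. For each catalog with this property, such an assignment can be found in polynomial time.*

*Proof.* Form a signed digraph on the sizes. Suppose that some type has a set of slots $A$, a slot $y\in A$ and a slot $x\notin A$ such that the greedy decision on $y$ differs between the applicant sets $A$ and $A\cup\{x\}$. Add an arc from the size of $x$ to the size of $y$. The arc is positive if $y$ is rejected from $A\cup\{x\}$, and negative otherwise.

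Suppose that a closed walk has an odd number of negative arcs. By traversing it three times, we may assume that it has at least three arcs. Create a hospital with list $A\cup\{x\}$ for each arc. Identify its resident $y$ with the resident $x$ of the next hospital, and let this resident prefer the former hospital. All other residents are private. In a pair-stable assignment, the bit "$x$ applies" would be negated an odd number of times around the cycle, which is impossible.

Suppose that there is no such walk. The bits "$r$ applies to $h$" must satisfy Boolean equations: a resident applies to its first choice, and to a later choice exactly when the preceding greedy hospital rejects it. Process the strong components of the digraph in topological order. The sizes in a component can be split into two classes so that its negative arcs are exactly those between the classes. After we complement the bits of the residents in one class, the equations for the component are monotone. Iteration from the all-zero vector then finds a solution in polynomial time. ∎

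## 6 Concluding Remarks

For inseparable couples, the list $1,1,2,1$ of Hu and Plaxton, suitably padded, is the only obstruction to guaranteed existence of a coalition-stable assignment. For general sizes, no algorithm recognizes the safe catalogs, and their search problems range over all of TFNP. The proof of Lemma 4.3 uses resident lists of length at most three. Theorems 1 and 2 therefore remain valid if we consider only instances with such lists.

Our catalogs use an unbounded number of sizes, and we do not know whether safety is undecidable for some fixed finite set of sizes. We also leave open the variant in which every hospital whose acceptable residents all have the same size is permitted in addition to the catalog.
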